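# Off-policy Q-learning for optimal output feedback with redundant and noisy past outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output-feedback Q-learning algorithm of Alsalti, Lopez and Müller first discards redundant past outputs by a rank test. We ask what it learns when $d$ redundant rows are kept and arbitrarily small measurement noise supplies the missing rank. From a gain that stabilizes the plant, it almost surely recovers the optimal controller as the noise vanishes. From a gain that stabilizes the model fitted to the data, it does so if and only if $d$ spurious poles are stable. For stationary Gaussian noise and independent data columns, we find the exact law of these poles given their positions up to reflection in the unit circle. This law depends on neither the plant nor the noise spectrum. For a square data matrix, it yields the sharp bound $2^{-\lceil d/2\rceil}$ on the probability of success. That probability remains exponentially small until there are about two data columns per redundant row.

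## 1. Introduction

Q-learning solves the linear quadratic regulator (LQR) problem by carrying out policy iteration (Hewer, 1971) on data (Bradtke et al., 1994; Lopez et al., 2023). When the state is not measured, it can be replaced by a window of past inputs and outputs (Lewis and Vamvoudakis, 2011). The entries of this window are in general linearly dependent. Alsalti et al. (2024) therefore keep only independent rows, selected by a matrix $\Gamma$ (Alsalti et al., 2025). They solve the Bellman equation on a square data matrix, design the initial gain from data, and expect the method to tolerate small noise. Xie et al. (2025) remove the redundancy by a projection and analyze robustness.

With noisy outputs, however, redundant rows become independent. If the selection is skipped or the order is overestimated, the data matrix is still invertible and the algorithm still runs. We study what it then computes.

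Overparameterized fits are known to have spurious poles, as in noisy Padé approximation (Gilewicz and Pindor, 1997). For exact data, the minimum-norm fit makes them stable (Kumaresan, 1983; Lee et al., 2025), whereas other exact fits need not (Dinh et al., 2026). Zeng et al. (2024) showed that a data-based semidefinite program for the LQR is discontinuous at zero noise. To our knowledge, neither the effect of noise-generated poles on Q-learning nor a plant-independent bound on their probability of being stable is known.

**Contribution:** We show that vanishing noise leaves behind a random $d\times d$ matrix $M$. Started from a gain that stabilizes the plant, Q-learning is consistent whatever $M$ is. A design that stabilizes the fitted model can be consistent only if $M$ is Schur (Theorem 3). We then prove an exact reflection law for the eigenvalues of $M$ (Theorem 6). From it we derive sharp bounds on the probability that $M$ is Schur and on the amount of data needed (Theorem 8).

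**Paper structure:** Section 2 describes the setting and the algorithm. Section 3 contains the results and proofs. Section 4 gives comparisons and examples, and Section 5 concludes.

**Notation:** The vector $u_{[i,j]}$ stacks $u_i,\dots,u_j$, and $Z^\dagger$ is the Moore–Penrose inverse. A matrix is Schur if its spectrum lies in the open unit disc $\mathbb D$. On $\mathbb D$ we use the pseudo-hyperbolic metric and the Green function
$$\varrho(\alpha,\beta)=\frac{|\alpha-\beta|}{|1-\alpha\bar\beta|},\qquad g(\alpha,\beta)=-\log\varrho(\alpha,\beta)>0 .$$
The plant is a minimal system
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k, \tag{1}$$
with $n$ states, $m$ inputs and $p$ outputs. Its lag is $\ell$, and $\mathscr O_L$ is its observability matrix with $L$ block rows.

## 2. Problem formulation

The cost is $\sum_k (y_k^\top Q_yy_k+u_k^\top Ru_k)$ with $Q_y,R\succ0$. Fix $L\ge\ell$ and a matrix $\Gamma\in\mathbb R^{(n+d)\times pL}$ of full row rank with $\operatorname{rank}\Gamma\mathscr O_L=n$. Define
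$$z_k=\begin{bmatrix}u_{[k-L,k-1]}\\ \Gamma y_{[k-L,k-1]}\end{bmatrix}\in\mathbb R^{q+d},\qquad q=mL+n .$$
Alsalti et al. (2024) treat $L=\ell$ and $d=0$. We allow $d\ge1$ redundant rows. For example, $\Gamma=I$ gives $d=pL-n$.

The vector $z_k$ is an injective linear function of $(u_{[k-L,k-1]},x_{k-L})$, so it ranges over a subspace of dimension $q$. Let $[H_1\ H_2]$ be orthogonal, with $H_1$ spanning this subspace. Then $\xi_k=H_1^\top z_k$ obeys
$$\xi_{k+1}=\bar A\xi_k+\bar Bu_k,\qquad y_k=\bar C\xi_k . \tag{2}$$
This system is controllable because (1) is. It is detectable because $u\equiv0$ and $y\equiv 0$ force $\xi=0$ after $L$ steps. Let $\bar K^*$ be its optimal gain. We say that $u=-Kz$ *stabilizes the plant* if $\bar A-\bar BKH_1$ is Schur.

The measurements are $\tilde y_k=y_k+\sigma e_k$, and $\tilde z_k$ is the window built from them. We will keep $e$ fixed and let $\sigma\to0$. With $T_\sigma=[H_1\ \ \sigma H_2]$,
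$$T_\sigma^{-1}\tilde z_k=\begin{bmatrix}H_1^\top\tilde z_k\\ r_k\end{bmatrix},\qquad r_k=Je_{[k-L,k-1]},\qquad J=H_2^\top\begin{bmatrix}0\\ \Gamma\end{bmatrix}. \tag{3}$$
The matrix $J$ has full row rank. Indeed, if $v^\top J=0$, then the output block of $H_2v$ is zero. Its input block is then zero too, since $H_2v$ is orthogonal to all $z_k$ and the inputs are free.

We measure the error of a gain by
$$\epsilon_\sigma(K)=\|KT_\sigma-[\bar K^*\ \ 0]\| .$$
By (3), $\epsilon_\sigma(K_\sigma)\to0$ if and only if the applied input $-K_\sigma\tilde z_k$ tends to the optimal input for every true window and every value of the online noise. We then call the gains $K_\sigma$ *consistent*.

Let $\nu=q+d+m$. We use $N=\nu+s$ data columns, $s\ge0$, taken at distinct times $k_1,\dots,k_N$. Separate experiments are placed on disjoint parts of the time axis. The noise-free trajectories are deterministic. We write $[a_{k_j}]$ for the matrix with columns $a_{k_1},\dots,a_{k_N}$.

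**Assumption A.** The matrix $X=\left[\begin{smallmatrix}\xi_{k_j}\\ u_{k_j}\end{smallmatrix}\right]$ has full row rank, and the noise samples that enter the data have a joint density.

This is the usual excitation condition, and it is in force throughout. Some results also use the following.

**Assumption B.** The windows $e_{[k_j-L,k_j]}$ are independent. Each is distributed as $L+1$ consecutive samples of the same centered stationary Gaussian process.

Assumption B covers independent short experiments, as well as non-overlapping windows of one trajectory with white noise.

### 2.1 The Q-learning algorithm

Put
$$Z=\begin{bmatrix}\tilde z_{k_j}\\ u_{k_j}\end{bmatrix},\qquad Z_+=[\tilde z_{k_j+1}],\qquad W=\begin{bmatrix}\tilde y_{k_j}\\ u_{k_j}\end{bmatrix},\qquad \hat Q=\operatorname{diag}(Q_y,R).$$
Given $K$, one iteration solves
$$\Theta=(WZ^\dagger)^\top\hat Q\,WZ^\dagger+\Phi_K^\top\Theta\Phi_K,\qquad \Phi_K=\begin{bmatrix}I\\-K\end{bmatrix}Z_+Z^\dagger, \tag{4}$$
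and returns $\Theta_{uu}^{-1}\Theta_{uz}$. For $s=0$ and invertible $Z$, multiplying (4) by $Z^\top$ and $Z$ gives exactly the equation of Alsalti et al. (2024, Algorithm 1). For $s>0$, (4) is its least-squares version.

We call $[\hat A\ \hat B]=Z_+Z^\dagger$ the *model*, and say that $K$ *stabilizes the model* if $\hat A-\hat BK$ is Schur. If $Z$ has full row rank, (4) is policy iteration for the model. Its stage cost is positive semidefinite, with input block $\succeq R$. The following classical result therefore applies to the model, as it does to (2).

**Lemma 1** (Hewer, 1971; Lancaster and Rodman, 1995, Ch. 13). *Consider a linear quadratic problem whose stage cost is positive semidefinite with positive definite input block. Policy iteration from a stabilizing gain produces a convergent sequence of stabilizing gains. If the iteration has a stabilizing fixed point, then that fixed point is the limit.*

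## 3. Q-learning with redundant past outputs

### 3.1 The limit of vanishing noise

Let $E_0=[r_{k_j}]$ and $E_1=[r_{k_j+1}]$. Let the $d+s$ columns of $V$ be an orthonormal basis of $\ker X$, and define
$$G_0=E_0V,\qquad G_1=E_1V,\qquad M=G_1G_0^\dagger . \tag{5}$$
The matrix $M$ does not depend on $\sigma$. We call its eigenvalues the *spurious poles*.

If $Z$ has full row rank and $T$ is invertible, then $(T^{-1}Z)^\dagger=Z^\dagger T$. We may therefore run (4) in the coordinates (3), where the gain is $\kappa=KT_\sigma$. In these coordinates the data are affine in $\sigma$. At $\sigma=0$, the rows of $Z$ are those of $X$ and $E_0$, and they are independent if $G_0$ has full row rank. In that case the model and its cost are analytic near $\sigma=0$. At $\sigma=0$ the model is
$$\xi_+=\bar A\xi+\bar Bu,\qquad r_+=Mr+D\begin{bmatrix}\xi\\u\end{bmatrix},\qquad y=\bar C\xi, \tag{6}$$
where $D=(E_1-ME_0)X^\dagger$. The middle equation follows by minimizing $\|E_1-ME_0-DX\|_F$ first over $D$ and then over $M$.

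Call a real $d\times d$ matrix *regular* if it is invertible and its eigenvalues, together with their reciprocals, are $2d$ distinct numbers. A regular matrix has no eigenvalue on the unit circle.

**Lemma 2.** *Fix a countable set $\mathcal C\subset\mathbb D$. Almost surely, $G_0$ has full row rank, $M$ is regular, and $\det(I-\lambda M)\ne0$ for all $\lambda\in\mathcal C$.*

*Proof.* After clearing denominators, each of these countably many conditions says that a polynomial in the noise is nonzero. It suffices to find one noise sequence satisfying all of them.

Take $e_k=\sum_{i=1}^dt_i^ka_i$ with $t_i\in(0,1)$ and $a_i\in\mathbb R^p$. Then $G_0=\sum_ib_ic_i$ and $G_1=\sum_it_ib_ic_i$, where
$$b_i=J\begin{bmatrix}t_i^{-L}a_i\\ \vdots\\ t_i^{-1}a_i\end{bmatrix},\qquad c_i=[t_i^{k_1}\ \cdots\ t_i^{k_N}]\,V .$$
As the parameters vary, vectors of these two forms span $\mathbb R^d$ and $\mathbb R^{d+s}$, respectively. For generic parameters, therefore, the $b_i$ are independent, the $c_i$ are independent, and the $t_i$ are distinct. Then $G_0$ has rank $d$ and $Mb_i=t_ib_i$, so all the conditions hold. ∎

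**Theorem 3.** *Fix a gain $K^{(0)}$ that stabilizes the plant. For almost every $e$ there are $\sigma_0,c_1,c_2>0$ such that, for $0<\sigma<\sigma_0$, the matrix $Z$ has full row rank and the following hold.*

*(i) Starting from $K^{(0)}$, every iteration is well defined and every iterate stabilizes the plant. The iterates converge quadratically to a gain $K^\circ_\sigma$ with $\epsilon_\sigma(K^\circ_\sigma)\le c_1\sigma$.*

*(ii) If $M$ is Schur, then $K_\sigma^\circ$ stabilizes the model. It is also the limit from every initial gain that stabilizes the model.*

*(iii) If $M$ is not Schur, then every gain $K$ that stabilizes the model has $\epsilon_\sigma(K)\ge c_2$. So do all iterates started from such a gain, and their limit.*

*Proof.* Let $\Psi(\kappa,\sigma)$ denote one iteration in the coordinates (3). For small $|\sigma|$, it is analytic wherever (4) is uniquely solvable and $\Theta_{uu}$ is invertible. Equation (4) depends on $\kappa$ only through $\left[\begin{smallmatrix}I\\-\kappa\end{smallmatrix}\right]^\top\Theta\left[\begin{smallmatrix}I\\-\kappa\end{smallmatrix}\right]$. The partial derivative of this expression in $\kappa$ vanishes when $\Theta_{uu}\kappa=\Theta_{uz}$. Hence
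$$\partial_\kappa\Psi=0\quad\text{at every fixed point in the domain of analyticity.} \tag{7}$$

Let $\bar K^{(i)}$ be the policy iterates for (2), started from $K^{(0)}H_1$. By Lemma 1 they are stabilizing and converge to $\bar K^{(\infty)}:=\bar K^*$. Apply Lemma 2 with $\mathcal C$ the union of the spectra of $\bar A-\bar B\bar K^{(i)}$, $0\le i\le\infty$.

Put $\kappa^{(i)}=[\bar K^{(i)}\ \ 0]$. Under this gain, the closed loop of (6) is block triangular, with diagonal blocks $\bar A-\bar B\bar K^{(i)}$ and $M$. No product of two of its eigenvalues equals one. The matrix $\Phi$ has the same nonzero eigenvalues, so (4) is uniquely solvable at $(\kappa^{(i)},0)$. The Q-function matrix of $\bar K^{(i)}$ for (2), padded with zeros in the $r$ coordinates, is a solution. Thus $\Psi$ is analytic near $(\kappa^{(i)},0)$ and maps this point to $\kappa^{(i+1)}$.

By (7) and the implicit function theorem, there are fixed points $\kappa_\sigma=\kappa^{(\infty)}+O(\sigma)$. By (7) and Taylor's theorem, there are $c,\delta>0$ such that, for all small $\sigma$,
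$$\|\Psi(\kappa,\sigma)-\kappa_\sigma\|\le c\|\kappa-\kappa_\sigma\|^2\qquad\text{whenever }\|\kappa-\kappa_\sigma\|\le\delta .$$
Decrease $\delta$ so that $c\delta\le1/2$ and every gain within $2\delta$ of $\bar K^*$ stabilizes (2). Choose $i_0$ with $\|\kappa^{(i_0)}-\kappa^{(\infty)}\|<\delta/2$.

Since $K^{(0)}T_\sigma\to\kappa^{(0)}$, continuity shows that for small $\sigma$ the first $i_0$ iterates exist and stabilize the plant. The last of them lies within $\delta$ of $\kappa_\sigma$. The displayed estimate then proves (i), with $K_\sigma^\circ=\kappa_\sigma T_\sigma^{-1}$.

The spectral radius of the model's closed loop is continuous in $(\kappa,\sigma)$. At $(\kappa^{(\infty)},0)$ it is less than one if $M$ is Schur. Otherwise it is greater than one, because $M$ is regular. The same strict inequality holds in a neighborhood of this point. Together with Lemma 1, this gives (ii) and (iii). ∎

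In case (iii), the nearly optimal gain $K^\circ_\sigma$ does not stabilize the model for small $\sigma$. A stability test on the model would reject it.

**Remark 4.** The proof of (i) uses only that $K^{(0)}T_\sigma\to[\bar K^{(0)}\ \ 0]$ for a fixed stabilizing $\bar K^{(0)}$. Such a gain can be computed without knowing $n$: take the first gain of the model's $h$-step optimal control problem with zero terminal cost. In the coordinates (3), it is continuous at $\sigma=0$. There it equals $[\bar K_h\ \ 0]$, where $\bar K_h$ is the corresponding gain for (2). Since $\bar K_h\to\bar K^*$, every sufficiently large fixed $h$ works.

The failure in (iii) can cost stability as well as optimality.

**Proposition 5.** *Under Assumption B, the following event has positive probability. For all small $\sigma$, the model is stabilizable, and the limit of the algorithm from every gain that stabilizes the model destabilizes the plant.*

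*Proof.* Let $F$ be the regression matrix of $r_{k+1}$ on $r_k$, and let $\Delta$ be the residual covariance. The pair $(F,\Delta)$ is controllable. Otherwise $v^*r_{k+1}=\mu v^*r_k$ almost surely for some $\mu$ and some $v\ne0$. This is impossible, because the latest noise sample occurring on the left does not occur on the right.

The pair $(r_k,r_{k+1}-Fr_k)$ ranges over $\mathbb R^d\times\operatorname{im}\Delta$, independently for each column. Hence every pair $M=F+\Delta M'$, $D=\Delta D'$ occurs in (6) for some noise with $\operatorname{rank}G_0=d$.

By pole placement, choose $M$ with characteristic polynomial $\lambda^{d-1}(\lambda-2)$, and let $v^\top M=2v^\top$, $v\neq0$. Controllability gives $v^\top\Delta\ne0$, so $v^\top D$ can be chosen freely. For any $l\in\mathbb R^q$ and $b\in\mathbb R^m$, we can thus arrange that $\chi=v^\top r+l^\top\xi$ obeys
$$\chi_+=2\chi+b^\top\hat u,\qquad \hat u=u+\bar K^*\xi .$$

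Let $\bar P$ be the stabilizing Riccati solution for (2), put $\bar R=R+\bar B^\top\bar P\bar B$, and take $b^\top\bar R^{-1}b=1$. The minimum over $\hat u$ of $\hat u^\top\bar R\hat u+3(2\chi+b^\top\hat u)^2$ is $3\chi^2$. It is attained at $\hat u=-\frac32\bar R^{-1}b\chi$. Hence $\xi^\top\bar P\xi+3\chi^2$ solves the Bellman equation of (6). The minimizing feedback gives $\chi_+=\chi/2$, so it is a stabilizing fixed point for (6).

On the plant, this feedback acts as the gain $\bar K^*+\frac32\bar R^{-1}bl^\top$. The matrix $\bar B$ is injective, since $u_k$ is part of $z_{k+1}$. We can therefore choose $l$ so that the plant's closed-loop matrix has trace greater than $q$, and hence spectral radius greater than one.

By (7) and the implicit function theorem, the fixed point persists for $(e,\sigma)$ in an open neighborhood. There it still stabilizes the model and destabilizes the plant. Lemma 1 identifies it as the limit. ∎

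### 3.2 A reflection law for the spurious poles

Under Assumption B, the columns of $\left[\begin{smallmatrix}E_0\\E_1\end{smallmatrix}\right]$ are i.i.d. centered Gaussian vectors. By stationarity, their covariance has the form
$$\Sigma=\begin{bmatrix}\Sigma_0&\Sigma_1^\top\\ \Sigma_1&\Sigma_0\end{bmatrix}\succeq0,\qquad\Sigma_0\succ0 . \tag{8}$$
Since $V^\top V=I$, the same is true of the columns of $\left[\begin{smallmatrix}G_0\\G_1\end{smallmatrix}\right]$. The plant and the noise spectrum affect the law of $M$ only through $\Sigma$.

For regular $M$, replace each unstable eigenvalue by its reciprocal. This gives a set $\mathcal A\subset\mathbb D\setminus\{0\}$ of $d$ points. Let $\mathcal S\subset\mathcal A$ consist of the points that came from unstable eigenvalues. Both sets are *self-conjugate*, that is, closed under complex conjugation. For self-conjugate $S\subset\mathcal A$, define
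$$w(S)=\prod_{\alpha\in S}|\alpha|^s\prod_{\alpha\in S,\ \beta\in\mathcal A\setminus S}\frac1{\varrho(\alpha,\beta)} . \tag{9}$$

**Theorem 6.** *Let the $d+s$ columns of $\left[\begin{smallmatrix}G_0\\G_1\end{smallmatrix}\right]$ be i.i.d. centered Gaussian with covariance (8). Suppose that $M=G_1G_0^\dagger$ is almost surely regular. Then, whatever $\Sigma$ is,*
$$\mathbb P(\mathcal S=S\mid\mathcal A)=\frac{w(S)}{\sum_{S'}w(S')},$$
*where $S$ and $S'$ range over the self-conjugate subsets of $\mathcal A$.*

*Proof.* Suppose first that $\Sigma\succ0$. After a similarity transformation, $\Sigma_0=I$. Write $F=\Sigma_1$ and $\Delta=I-FF^\top\succ0$.

*Step 1: an auxiliary variable.* Put $a=(d+s-1)/2$. We use the Wishart integral
$$\int_{P\succ0}(\det P)^ae^{-\operatorname{tr}(P\Upsilon)/2}\,dP=\text{const}\cdot(\det\Upsilon)^{-d-s/2},\qquad\Upsilon\succ0 . \tag{10}$$
We have $M=F+\Delta^{1/2}M_0$, where, given $G_0$, the rows of $M_0$ are independent $\mathcal N(0,(G_0G_0^\top)^{-1})$. Integrating over the Wishart matrix $G_0G_0^\top$ by (10), the density of $M_0$ is proportional to $\det(I+M_0M_0^\top)^{-d-s/2}$. The density of $M$ is therefore proportional to
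$$\det(I+MM^\top-MF^\top-FM^\top)^{-d-s/2}.$$
By (10) again, $M$ is a marginal of a pair $(P,M)$, with $P\succ0$, whose density is proportional to
$$(\det P)^a\exp\left(-\tfrac12\operatorname{tr}\Omega+\operatorname{tr}F^\top Y\right),\qquad \Omega=P+M^\top PM,\quad Y=PM. \tag{11}$$
The factor containing $F$ depends only on $(\Omega,Y)$. We will condition on this pair.

*Step 2: the fibers.* The following link with spectral factorization is classical (Engwerda et al., 1993), and we prove what we need. For all $\lambda$,
$$\lambda^2Y^\top-\lambda\Omega+Y=(\lambda M^\top-I)P(\lambda I-M).$$
If $M$ is regular, the determinant of the left side has the $2d$ simple roots $\mathcal A\cup\mathcal A^{-1}$. Thus all points of the fiber over $(\Omega,Y)$ are regular and have the same $\mathcal A$. At an eigenvalue of $M$, the kernel of the left side is one-dimensional and is spanned by the corresponding eigenvector. Within a fiber, the spectrum therefore determines $M$, and then $P=YM^{-1}$.

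We claim that every self-conjugate $S$ occurs in the fiber. It suffices to reflect one real eigenvalue or one conjugate pair. Write $UM=\Lambda U$, where $U$ is real with one or two independent rows and $\Lambda$ carries the chosen eigenvalues. Let $\Xi$ solve
$$\Xi-\Lambda\Xi\Lambda^\top=UP^{-1}U^\top .$$
Then $\Xi\succ0$ if $\Lambda$ is Schur, and $\Xi\prec0$ otherwise. Define $P'$ by the first formula below. The second is the Woodbury identity:
$$P'=P-U^\top\Xi^{-1}U,\qquad P'^{-1}=P^{-1}+P^{-1}U^\top(\Lambda\Xi\Lambda^\top)^{-1}UP^{-1}.$$
In either case, one of these formulas shows that $P'\succ0$. Set
$$M'=P'^{-1}Y=M+P^{-1}U^\top\Lambda^{-\top}\Xi^{-1}U .$$
Then $M'^\top P'M'=Y^\top M'=M^\top PM+U^\top\Xi^{-1}U$, so $(P',M')$ lies in the same fiber. Moreover, $M'=M$ on the invariant subspace $\ker U$, and $UM'=\Xi\Lambda^{-\top}\Xi^{-1}U$. Exactly the chosen eigenvalues have been inverted.

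The fiber is therefore in bijection with the self-conjugate subsets of $\mathcal A$.

*Step 3: the weights.* Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $M$. The map $(P,M)\mapsto(P,Y)$ has Jacobian $(\det P)^d$. For fixed $Y$, the derivative of $\Omega=P+Y^\top P^{-1}Y$ is $\dot P\mapsto\dot P-M^\top\dot PM$. On symmetric matrices, its determinant is $\prod_{i\le j}(1-\mu_i\mu_j)\neq0$.

By the change of variables formula, the conditional probability of a point in a fiber is proportional to (11) divided by the absolute Jacobian. Since $\det P=|\det Y|/|\det M|$, this is proportional to
$$|\det M|^{-s/2}\prod_{i\le j}\frac{|\mu_i\mu_j|^{1/2}}{|1-\mu_i\mu_j|}.$$
The expression $|\alpha\beta|^{1/2}/|1-\alpha\beta|$ is unchanged when both arguments are inverted. It is multiplied by $|1-\alpha\beta|/|\alpha-\beta|$ when only one is. Since $\mathcal A\setminus S$ is self-conjugate, the weight of $S$ relative to that of $\emptyset$ is (9). These weights depend only on $\mathcal A$, which proves the claim for $\Sigma\succ0$.

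*Step 4: singular $\Sigma$.* Add $\tau$ times independent standard Gaussian matrices to $G_0$ and $G_1$. The covariance $\Sigma+\tau^2I$ is positive definite and has the form (8). The resulting matrices $M_\tau$ converge to $M$ almost surely as $\tau\to0$.

The claim is equivalent to
$$\mathbb E\,\phi(\operatorname{spec}M)=\mathbb E\,\frac{\sum_Sw(S)\,\phi\big((\mathcal A\setminus S)\cup S^{-1}\big)}{\sum_Sw(S)}$$
for all bounded continuous $\phi$. Both integrands are bounded, and continuous at regular matrices. The identity therefore passes from $M_\tau$ to $M$. ∎

### 3.3 The probability of success

Let $\pi=\mathbb P(M\text{ is Schur})$. By Theorem 3, this is the probability that an initial gain stabilizing the model leads to a consistent controller. Under Assumption B, Lemma 2 and Theorem 6 give
$$\pi=\mathbb E\Big[\Big(\sum_Sw(S)\Big)^{-1}\Big]. \tag{12}$$
For $s>0$, the two products in (9) compete. The next lemma limits the number of points at which the first product can dominate.

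**Lemma 7.** *Let $0<\eta\le1/4$, $\theta=\log(2/\eta)/\log(2/(3\eta))$ and $\lambda>0$. Let $\mathcal B\subset\mathbb D\setminus\{0\}$ be a finite set such that*
$$\sum_{\beta\in\mathcal B\setminus\{\alpha,\bar\alpha\}}g(\alpha,\beta)\le\lambda\, g(\alpha,0)-2\log(1/\eta)\qquad\text{for all }\alpha\in\mathcal B .$$
*Then $|\mathcal B|\le\theta(\theta\lambda+2)$.*

*Proof.* Define
$$\mathcal D_\alpha=\{\zeta:\varrho(\zeta,\alpha)\le\eta|\alpha|\},\qquad h_\beta(\zeta)=\min\{g(\zeta,\beta),-\log(\eta|\beta|)\}.$$
Fix $\alpha\in\mathcal B$ and $\zeta\in\mathcal D_\alpha$, and put $\tau=\eta|\alpha|/2$. We first show that
$$\min\{g(\zeta,\omega),-\log\tau\}\le\theta\,g(\alpha,\omega)\qquad\text{for all }\omega\in\mathbb D. \tag{13}$$
If $\varrho(\omega,\zeta)\le\tau$, then $\varrho(\omega,\alpha)\le3\tau$, and (13) follows from $-\log\tau\le-\theta\log(3\tau)$. On the rest of $\mathbb D$, the function $\theta g(\alpha,\cdot)-g(\zeta,\cdot)$ is superharmonic with nonnegative boundary values. This proves (13).

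The argument is symmetric in $\alpha$ and $\zeta$. Exchanging them and taking $\omega=0$ gives $g(\alpha,0)\le\theta g(\zeta,0)$.

Next, $h_\beta(\zeta)\le-\log\tau$ for every $\beta\in\mathcal B$. This is immediate if $|\beta|\ge|\alpha|/2$. Otherwise, $\varrho(\zeta,\beta)\ge|\alpha|-|\beta|-\eta|\alpha|\ge\tau$. By (13), we conclude that $h_\beta(\zeta)\le\theta g(\alpha,\beta)$.

For $\beta\in\{\alpha,\bar\alpha\}$, use instead $h_\beta\le g(\alpha,0)+\log(1/\eta)$. Summing, and using the hypothesis and $\theta>1$, we obtain
$$\sum_{\beta\in\mathcal B}h_\beta(\zeta)\le(\theta\lambda+2)\,g(\alpha,0)\le\theta(\theta\lambda+2)\,g(\zeta,0).$$

The sum on the left is harmonic outside $\bigcup_\alpha\mathcal D_\alpha$ and vanishes on the unit circle. By the maximum principle, the inequality between the outer terms holds throughout $\mathbb D$. Average it over $|\zeta|=t$, with $t$ close to one. Each $h_\beta$ has mean $-\log t$, as does $g(\cdot,0)$, and the bound follows. ∎

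**Theorem 8.** *Let Assumption B hold.*

*(a) If $s=0$, then the number of unstable spurious poles is distributed symmetrically about $d/2$, and*
$$\pi\le2^{-\lceil d/2\rceil}.$$
*Equality holds for $d=1$.*

*(b) For each $\delta\in(0,1)$ there are $\gamma>0$ and $d_0$, depending only on $\delta$, such that $\pi\le e^{-\gamma d}$ whenever $d\ge d_0$ and $s\le(1-\delta)d$.*

*(c) If $L=1$, the noise is white, and $d\to\infty$ with $s/d\to b\in(1,\infty)$, then $\pi\to1$.*

Since $N=q+m+d+s$, parts (b) and (c) say that asymptotically two columns per redundant row are necessary for every plant. The factor two cannot be increased.

*Proof.* (a) For $s=0$ we have $w(S)=w(\mathcal A\setminus S)\ge1$. The equality gives the symmetry, and hence $\pi=1/2$ for $d=1$. There are at least $2^{\lceil d/2\rceil}$ self-conjugate subsets, so (12) gives the bound.

(b) We bound $\sum_Sw(S)$ from below for each fixed $\mathcal A$. Put $\lambda=(1-\delta/2)d$. Choose $\eta\le 1/4$ so small that $\theta^2(1-\delta/2)\le1-\delta/3$, and let $d_0=24\theta/\delta$. Let $\mathcal G$ be the set of $\alpha\in\mathcal A$ with
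$$\sum_{\beta\in\mathcal A\setminus\{\alpha,\bar\alpha\}}g(\alpha,\beta)>\lambda g(\alpha,0)-2\log(1/\eta).$$
This set is self-conjugate. Since $g>0$, Lemma 7 applies to $\mathcal A\setminus\mathcal G$ and gives $|\mathcal G|\ge\delta d/4$.

Form a random set $S$ by including each real point and each conjugate pair of $\mathcal G$ independently with probability $t=\min\{\delta/2,\eta^6\}$. Since $(1-t)\lambda\ge s$,
$$\mathbb E\log w(S)\ge t\sum_{\alpha\in\mathcal G}\Big[(1-t)\sum_{\beta\ne\alpha,\bar\alpha}g(\alpha,\beta)-s\,g(\alpha,0)\Big]\ge-2t|\mathcal G|\log(1/\eta).$$
The entropy of $S$ is at least $\frac12|\mathcal G|\,t\log(1/t)\ge3t|\mathcal G|\log(1/\eta)$. By Jensen's inequality, $\log\sum_Sw(S)$ is at least the entropy plus $\mathbb E\log w(S)$. Hence
$$\log\sum_Sw(S)\ge t|\mathcal G|\log(1/\eta)\ge t\delta d/4 .$$
Now (12) proves (b), with $\gamma=t\delta/4$.

(c) Here $\Sigma_1=0$, and we may take $\Sigma_0=I$. Let $\omega_j$ be the eigenvalues of $G_0G_0^\top$. Given $G_0$, the matrix $M$ is orthogonally similar to one with independent centered Gaussian entries, of variance $1/\omega_j$ in column $j$.

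By the Marchenko–Pastur law and the convergence of extreme Wishart eigenvalues, all $\omega_j/d$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. Also, $\sum_j1/\omega_j\to1/b$ in probability.

We use the following result of Alt et al. (2021). Suppose that a $d\times d$ matrix has independent centered entries with variances comparable to $1/d$, and that the entries times $\sqrt d$ have uniformly bounded moments of each order. Then, with probability tending to one, its spectral radius is at most the square root of the spectral radius of its variance matrix, plus $o(1)$.

Our variance matrix has spectral radius $\sum_j1/\omega_j$. With probability tending to one, the spectral radius of $M$ is thus at most $b^{-1/2}+o(1)<1$. ∎

**Remark 9.** The bound in (a) is the best possible for every $d$. Take $L=1$, and choose colored noise for which $r_k$ is a stationary autoregression with $\Sigma_0=I$ and $\Sigma_1=tO$. Here $O$ is orthogonal with distinct eigenvalues, at most one of them real. As $t\uparrow1$, we have $M\to O$ in probability. The number of self-conjugate subsets then tends to $2^{\lceil d/2\rceil}$, and every weight tends to one. By (12), $\pi\to2^{-\lceil d/2\rceil}$.

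Part of (a) holds even when the windows overlap, as they do in a single short trajectory.

**Proposition 10.** *Let $s=0$, let $e$ be a centered stationary Gaussian process, and let the times $k_j$ be arbitrary, subject to Assumption A. Then $\pi<1$. If $d=1$, then $\pi=1/2$. If $L=1$ and the noise is white, then Theorem 8(a) holds for every $d$.*

*Proof.* By stationarity, $G_0$ and $G_1$ have the same law. Thus $\mathbb E(\det G_1)^2=\mathbb E(\det G_0)^2$, so $|\det M|<1$ cannot hold almost surely.

If $d=1$, the pair $(G_0,G_1)$ is centered Gaussian with equal variances, hence exchangeable. Since $|M|\ne1$ almost surely, $\pi=1/2$.

If $L=1$ and the noise is white, we may normalize the $r_k$ to be i.i.d. standard Gaussian. The rows of $[G_0\ G_1]$ are then i.i.d., with a covariance of the form (8). Theorem 6 applies to $G_1^\top G_0^{-\top}$, which has the same spectrum as $M$. ∎

## 4. Comparisons and examples

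For $s=0$, the data-based closed-loop matrix of De Persis and Tesi (2020) is $Z_+Z^{-1}\left[\begin{smallmatrix}I\\-K\end{smallmatrix}\right]=\hat A-\hat BK$. Any design that makes this matrix Schur is subject to Theorem 3(iii). This includes certainty-equivalent LQR. It also includes the deadbeat and LMI initializations suggested by Alsalti et al. (2024), when computed from the same $\nu$ columns. With an exact selection there are no spurious poles, and the proof of Theorem 3 confirms the robustness those authors expected.

Table 1 evaluates Theorem 8(a) for the dimensions in their simulations, with $\Gamma=I$ and the generic lag $\ell=\lceil n/p\rceil$. The entries are consequences of the theorems, not simulation results. From a fixed gain that stabilizes the plant, the probability of consistency is one in every case.

**Table 1.** Probability of consistency from a gain that stabilizes the model ($s=0$, Assumption B).

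| $(n,p,m)$ | $d$ for $L=\ell$ | $\pi$ | $d$ for $L=\ell+1$ | $\pi$ |
|---|---|---|---|---|
| $(3,2,1)$ | 1 | $1/2$ | 3 | $\le1/4$ |
| $(5,3,2)$ | 1 | $1/2$ | 4 | $\le1/4$ |
| $(10,6,5)$ | 2 | $\le1/2$ | 8 | $\le1/16$ |
| $(30,15,10)$ | 0 | $1$ | 15 | $\le2^{-8}$ |
| $(50,20,15)$ | 10 | $\le1/32$ | 30 | $\le2^{-15}$ |

The discontinuity found by Zeng et al. (2024) comes from surplus data columns in a particular semidefinite program, and certainty equivalence remains consistent in their setting. Ours comes from surplus rows and affects every design that stabilizes the least-squares model.

Lee et al. (2025) obtain stable non-minimal modes from the pseudoinverse. Theorem 8 shows that a small noise level alone cannot guarantee this for the noisy pseudoinverse: a condition on the data columns is needed. Dinh et al. (2026) exhibit a data-consistent model with an unstable hidden mode. Under the hypotheses of Theorem 8(a), the fitted model itself has $d/2$ unstable spurious poles on average.

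For $\Sigma_1=0$ and $s=0$, the matrix $M$ is similar to a matrix of the real spherical ensemble, whose eigenvalue distribution is known (Edelman et al., 1994; Forrester and Mays, 2012). Theorem 6 allows every cross-covariance in (8). In particular, it covers the least-squares estimate of a stationary Gaussian first-order vector autoregression with nonsingular innovations, computed from independent transitions.

## 5. Conclusion

With noise supplying the rank, Q-learning from a gain that stabilizes the plant needs neither the system order nor a row selection to be consistent. Requiring stability of the fitted model makes consistency depend on the spurious poles. Their reflection law gives the sharp bound $2^{-\lceil d/2\rceil}$ for square data and a requirement of two columns per redundant row. For overlapping windows we have proved only Proposition 10. Exponential bounds in that generality, and explicit estimates of the noise threshold $\sigma_0$, remain open.
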